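# Sharp second-order bounds for directional metric subregularity of generalized polyhedral constraints without closed range assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M=F+S$, where $F$ is a strictly differentiable mapping and $S$ is a generalized polyhedral multifunction between arbitrary Banach spaces. Gfrerer's second-order sufficient conditions for metric subregularity of $M$ rest on several closed range assumptions. Suppose only that $F$ has a second-order derivative along a nonzero solution $u$ of the linearized inclusion. We enclose the modulus of subregularity in direction $u$ between two constants given by multipliers at the reference point. The upper bound is the largest modulus under $C^2$ perturbations vanishing to second order. The lower bound is attained by a mapping with the same first derivative and the same second derivative along $u$. For twice differentiable $F$ we characterize when non-directional subregularity survives all such perturbations. We also show that Gfrerer's conditions need closed ranges only for the single components of $S$, and that under directional subregularity a second-order multiplier rule holds without any closed range assumption.

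**Key words.** Metric subregularity, generalized polyhedral multifunction, closed range, second-order conditions

**AMS subject classification.** 49J53, 49K27, 90C48

## 1 Introduction

This paper is concerned with the constraints of the mathematical program

$$\text{minimize } f(x)\quad\text{subject to}\quad 0\in M(x):=F(x)+S(x).\tag{1}$$

Here $X$ and $Y$ are real Banach spaces, $f:X\to\mathbb R$ and $F:X\to Y$ are smooth, and $S:X\rightrightarrows Y$ is generalized polyhedral in the following sense.

**Definition 1.** A *generalized polyhedron* is the intersection of a closed affine subspace with finitely many closed half-spaces. A multifunction is *generalized polyhedral* if its graph is a finite union of generalized polyhedra, called its components.

Complementarity constraints and variational inequalities over generalized polyhedra have this form, see [7, Examples 1 and 2]. Gfrerer [7, Theorem 4(2)] proved that $M$ is metrically subregular in a direction $u\ne0$ at a feasible point $\bar x$ under two hypotheses. The first is

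$$\langle y^*,F''(\bar x;u)\rangle<0\quad\text{for all nonzero directional multipliers } y^*\in\Lambda(u).\tag{2}$$

The second is that certain operators $A_{\mathscr P}$ have closed range, one for each group $\mathscr P$ of components that can be active together. His theorem also admits a subsystem whose subregularity is known beforehand. The non-directional version [7, Theorem 6] requires closed ranges for a second family of operators $B_{\mathscr P}$. The necessary condition [7, Proposition 1] is a weak inequality for a smaller set of multipliers.

When ranges are not closed, the set $\Lambda(u)$ does not decide the question.

**Example 1.** Let $X=Y=\ell^1\times\mathbb R\times\mathbb R$, normed by the maximum of the three norms, and let $(T\xi)_n=\xi_n/n$. Put $\bar x=0$, $u=(0,0,1)$, $S\equiv-D$ and

$$F(\xi,\eta,\tau)=(T\xi,\ \eta-\alpha\tau^2,\ \eta-\beta\tau^2),\qquad D=(\ell^1\times\mathbb R_-\times\mathbb R)\cup(\{0\}\times\mathbb R\times\mathbb R_-).$$

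Then $\Lambda(u)=\{0\}$ for all $\alpha,\beta$. We shall see that subregularity in direction $u$ holds and is stable under higher-order perturbations if $\beta<\alpha$. It holds but is unstable if $\beta=\alpha$, and it fails if $\beta>\alpha$.

In finite dimensions, condition (2) has been relaxed to directional pseudo- and quasi-normality by Bai, Ye and Zhang [1] and by Benko, Červinka and Hoheisel [3]. Mao and Ye [12] carried this approach over to Asplund spaces under partial sequential normal compactness. All these conditions are sufficient only. Formulas for the modulus are known for finite-dimensional subamenable systems, in terms of nearby feasible points [9], and for smooth convex inequalities [4]. The idea of testing a criterion by perturbing the mapping appears for first-order conditions in [6] and was developed into radius theorems in [5, 8].

Our aim is to determine what second-order data imply about subregularity of (1), with no assumption on ranges, normal compactness or the geometry of the spaces. Let $F$ be strictly differentiable at $\bar x$, let the unit vector $u$ solve the linearized inclusion, and let $F''(\bar x;u)$ exist. We define two constants $h(u),\rho(u)\in[0,\infty]$, describe both by multipliers, and prove in Theorem 3 that the directional modulus satisfies

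$$h(u)\le\operatorname{subreg}(M;u)\le\max\{h(u),\rho(u)\}.\tag{3}$$

Neither bound can be improved in terms of $S$, $F(\bar x)$, $\nabla F(\bar x)$ and $F''(\bar x;u)$. With a subsystem as in [7] we obtain a qualitative version, whose hypotheses follow from those of [7, Theorem 4(2)]. The non-directional counterpart, Theorem 4, is qualitative as well and assumes that $F$ is twice Fréchet differentiable at $\bar x$.

The paper is organized as follows. Section 2 contains definitions and the results that we quote. In Section 3 we decompose the linearized graph into cells and characterize error bounds for generalized polyhedral cones. Section 4 contains the main results and their comparison with [7]. Section 5 treats optimality conditions.

We write $\mathscr B_X$ and $\mathscr S_X$ for the closed unit ball and the unit sphere, $\mathrm d$ for distance, and $\pi_Y$ for the projection of $X\times Y$ onto $Y$. The space $X\times Y$ carries the sum norm. The contingent cone, the Fréchet normal cone and the limiting normal cone are denoted by $T(z;P)$, $\hat N(z;P)$ and $N(z;P)$. The directional limiting normal cone $N(z;P;w)$ and the associated directional coderivative $D^*$ are those of [7].

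## 2 Directional metric subregularity and preliminaries

Throughout we take $\bar x=0$, assume $0\in M(0)$, and assume that $F$ is strictly differentiable at $0$. Thus the Lipschitz constant of

$$R(x):=F(x)-F(0)-\nabla F(0)x$$

on $r\mathscr B_X$ tends to $0$ with $r$. For $u\neq0$ we put, if the limit exists,

$$F''(0;u):=\lim_{t\downarrow0,\ u'\to u}\frac{2R(tu')}{t^2}.\tag{4}$$

If $F$ is twice Fréchet differentiable at $0$, we write $Q(x):=\frac12\nabla^2F(0)(x,x)$, so that $R(x)=Q(x)+o(\|x\|^2)$. A mapping $g\in C^2(X,Y)$ is called *flat* if $g$, $\nabla g$ and $\nabla^2g$ vanish at $0$.

For $u\in X$ and $\delta>0$ let $V_\delta(u):=\{x\in\delta\mathscr B_X \mid \big\|\|u\|x-\|x\|u\big\|\le\delta\|x\|\|u\|\}$. We write $x_k\to_u0$ if $0\ne x_k\to0$ and, in case $u\ne0$, also $x_k/\|x_k\|\to u/\|u\|$.

**Definition 2.** The modulus $\operatorname{subreg}(M;u)$ is the infimum of all $\kappa>0$ for which $\mathrm d(x,M^{-1}(0))\le\kappa\,\mathrm d(0,M(x))$ holds on some $V_\delta(u)$. If it is finite, $M$ is *metrically subregular in direction $u$*. For $u=0$ this is metric subregularity at $(0,0)$.

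Equivalently, $\operatorname{subreg}(M;u)$ is the supremum of $\limsup_k\mathrm d(x_k,M^{-1}(0))/\|y_k\|$ over all sequences $(x_k,y_k)\in\operatorname{gph}M$ with $x_k\to_u0$, where $0/0:=0$.

To accommodate subsystems we fix a splitting $Y=Y_1\times Y_2$ into Banach spaces, write $y=(y_1,y_2)$ and $y^*=(y_1^*,y_2^*)$, and consider the following property.

**(P$_u$)** There are $\nu,\delta>0$ such that for every $(x,y)\in\operatorname{gph}M$ with $x\in V_\delta(u)$ and $\|y\|\le\delta\|x\|$ there is $(x',y')\in\operatorname{gph}M$ with $y_2'=0$ and $\|x'-x\|+\|y_1'-y_1\|\le\nu\|y_2\|$.

For $M=(M_1,M_2)$, this follows from the proper subregularity of $M_2$ assumed in [7, Theorems 4(2) and 6]. With the constants $\kappa',L$ of [7, Definition 4] one can take $\nu=\kappa'+L\kappa'+1$. In the *unsplit case* $Y_1=Y$, $Y_2=\{0\}$, which is always available, (P$_u$) holds trivially.

We use Ioffe's version [11, Theorem 3] of Hoffman's lemma.

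**Theorem 1.** *Let $A:Z\to W$ be a continuous linear operator with closed range between Banach spaces, and let $z_1^*,\dots,z_m^*\in Z^*$. There is $\gamma>0$ such that every nonempty set $E=\{z\mid Az=b,\ \langle z_j^*,z\rangle\le\zeta_j\ \forall j\}$ satisfies*

$$\mathrm d(z,E)\le\gamma\Big(\|Az-b\|+\sum_j\max\{\langle z_j^*,z\rangle-\zeta_j,0\}\Big)\quad\forall z\in Z.$$

The next statement collects [7, Lemmas 3 and 10] and the remarks preceding [7, Lemma 3].

**Proposition 1.** *Let $P$ be a finite union of generalized polyhedra in a Banach space, and let $\bar z\in P$.*

1. *$P$ coincides with $\bar z+T(\bar z;P)$ near $\bar z$, and $N(\bar z;P;w)=N(w;T(\bar z;P))$.*
2. *$N(\bar z;P)$ is the union of the cones $\hat N(z;P)$ over any sufficiently small neighborhood of $\bar z$.*
3. *If $\bar z$ is a local minimizer on $P$ of a continuous convex function $\varphi$, then $0\in\partial\varphi(\bar z)+N(\bar z;P)$.*

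The graph of the linearization of $M$ is

$$\Gamma:=\{(x,\nabla F(0)x+s)\mid(x,s)\in T((0,-F(0));\operatorname{gph}S)\}.$$

It has a representation

$$\Gamma=\bigcup_{i=1}^p\Gamma_i,\qquad\Gamma_i=\{z\in L_i\mid\langle z_{ij}^*,z\rangle\le0,\ j=1,\dots,m_i\},\tag{5}$$

with closed subspaces $L_i\subset X\times Y$. In these coordinates the operator $A_{\mathscr P}$ of [7] has range $\pi_Y(\sum_{i\in\mathscr P}L_i)$. By Proposition 1, for $(x,y)$ near $(0,0)$ we have

$$y\in M(x)\iff(x,y-R(x))\in\Gamma.\tag{6}$$

Since $\mathrm d(x,M^{-1}(0))\le\|x\|$, the modulus depends only on the part of $\operatorname{gph}M$ near $(0,0)$. The same is true of (P$_u$). We may therefore assume that (6) holds everywhere.

## 3 Generalized polyhedral cones

Call two points of $X\times Y$ equivalent if they lie in the same subspaces $L_i$ and each $z_{ij}^*$ has the same sign ($-$, $0$ or $+$) at both. The cone $\Gamma$ is the union of finitely many equivalence classes, its *cells*. For a cell $C$ let $\mathscr P(C):=\{i\mid C\subset\Gamma_i\}$, and let $L_C$ be the intersection of those $L_i$ that contain $C$.

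For $z\in C$ we have $\hat N(z;\Gamma)=\bigcap_{i\in\mathscr P(C)}N(z;\Gamma_i)$. Put

$$N_C:=\{(x^*,y^*)\mid(x^*,-y^*)\in\hat N(z;\Gamma)\}.$$

By the formula for normals to a generalized polyhedron [7, Section 3], $(x^*,y^*)\in N_C$ if and only if there are $\lambda_{ij}\ge0$ with

$$\Big((x^*,-y^*)-\sum_{j:\ z_{ij}^*=0\text{ on }C}\lambda_{ij}z_{ij}^*\Big)\Big|_{L_i}=0,\qquad i\in\mathscr P(C).\tag{7}$$

In particular $N_C$ does not depend on $z\in C$. As an intersection of polar cones, it is weak\* closed.

**Lemma 1.** *Let $C$ be a cell.*

1. *$\operatorname{cl}C$ is the convex cone of all $z\in L_C$ at which each $z_{ij}^*$ vanishes or has the sign that it has on $C$.*
2. *$\langle x^*,x\rangle=\langle y^*,v\rangle$ for all $(x^*,y^*)\in N_C$ and $(x,v)\in\operatorname{cl}C$.*
3. *$(x^*,-y^*)\in N(z;\Gamma)$ if and only if $(x^*,y^*)\in N_{C'}$ for some cell $C'$ with $z\in\operatorname{cl}C'$.*

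*Proof.* The cone in 1 is closed and contains $C$. Let $z$ belong to it and let $z_0\in C$. For $\varepsilon>0$ the point $z+\varepsilon z_0$ lies in $L_C$ and has the signs of $z_0$. It lies in a given $L_i\not\ni z_0$ for at most one $\varepsilon$. Hence it belongs to $C$ for small $\varepsilon$, which proves 1. Statement 2 holds because a Fréchet normal to a cone at $z$ annihilates $z$. Statement 3 follows from Proposition 1(2), since there are finitely many cells. □

Together with Proposition 1(1) and the definition of $\Gamma$, this shows that

$$x^*\in\nabla F(0)^*y^*+D^*S\big((0,-F(0));(u,-\nabla F(0)u)\big)(y^*)\tag{8}$$

holds exactly when $(x^*,y^*)\in N_C$ for a cell with $(u,0)\in\operatorname{cl}C$. The set $\Lambda(u)$ in (2) consists of all $y^*$ satisfying (8) with $x^*=0$.

The next lemma is needed only for Theorem 5 and for the comparison with [7].

**Lemma 2.** *Let $C$ be a cell.*

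1. *Let $\pi_Y(\sum_{i\in\mathscr P(C)}L_i)$ be closed and $q\in Y$. Then there is $\gamma>0$ such that for each $(x^*,y^*)\in N_C$ there is $(0,\hat y^*)\in N_C$ with $\langle\hat y^*,q\rangle\ge0$ and $\|\hat y^*-y^*\|\le\gamma(\|x^*\|+\max\{-\langle y^*,q\rangle,0\})$.*
2. *Let $\pi_Y(L_i)$ be closed for each $i\in\mathscr P(C)$. Then there is a cell $C'$ with $C\subset\operatorname{cl}C'$ and $N_C\subset N_{C'}$ for which $\pi_Y(\sum_{i\in\mathscr P(C')}L_i)$ and $\pi_Y(L_{C'})$ are closed.*

*Proof.* 1. For $x^*=0$, the left-hand sides of (7) define a linear operator of $(y^*,\lambda)$ into $\prod_{i\in\mathscr P(C)} L_i^*$. Its range is the sum of a finite-dimensional space and the range of the adjoint of $(l_i)\mapsto\sum_i\pi_Yl_i$. It is therefore closed. Apply Theorem 1 with the inequalities $\lambda_{ij}\ge0$ and $\langle y^*,q\rangle\ge0$.

2. Let $L_l^0$ be the subspace of $L_l$ on which all functionals in (5) vanish. It has finite codimension in $L_l$. Choose $i\in\mathscr P(C)$ such that $L_i^0$ is maximal under inclusion among the $L_l^0$, $l\in\mathscr P(C)$. A vector space is not a finite union of proper subspaces. Hence there is $d\in L_i^0$ which belongs to $L_l$ only if $L_i^0\subset L_l^0$.

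For $z\in C$ and small $s>0$, the point $z+sd$ has the signs of $z$. It lies in $L_l$ if and only if $z\in L_l$ and $L_i^0\subset L_l^0$. All these points therefore belong to one cell $C'$, and by maximality

$$\mathscr P(C')=\{l\in\mathscr P(C)\mid L_l^0=L_i^0\}.$$

Thus $C\subset\operatorname{cl}C'$, and $N_C\subset N_{C'}$ by (7). Both $\sum_{l\in\mathscr P(C')}L_l$ and $L_{C'}$ contain $L_i^0$ as a subspace of finite codimension. Finally $\pi_Y(L_i^0)$ is closed, because it is an operator range of finite codimension in the Banach space $\pi_Y(L_i)$. The assertion follows. □

We turn to error bounds without closed ranges. Let $K=\bigcup_{i\in I}K_i\subset X\times Y$ be a nonempty finite union of cones of the form used in (5), and let $q\in Y$. Put

$$E_j:=\{w\mid(w,-q)\in K_j\},\qquad J:=\{j\in I\mid E_j\ne\emptyset\}.$$

Let $h(K,q)$ be the least $\kappa\ge0$ such that

$$\mathrm d\Big(w,\bigcup_{j\in J}E_j\Big)\le\kappa\|v+q\|\qquad\forall(w,v)\in K,\tag{9}$$

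and let $h(K,q)=\infty$ if there is no such $\kappa$. The latter is the case when $J=\emptyset$.

A *selection* is a family $(x_j^*,\beta_j)_{j\in J}$ in $X^*\times\mathbb R$ such that $\langle x_j^*,w\rangle\le\beta_j$ on $E_j$. We call $y^*$ an *$i$-multiplier* for the selection if there are $\lambda_j\ge0$ with $\sum_j\lambda_j=1$ and

$$\Big\langle\sum_j\lambda_jx_j^*,w\Big\rangle\le\langle y^*,v\rangle\quad\forall(w,v)\in K_i,\qquad\sum_j\lambda_j\beta_j+\langle y^*,q\rangle\ge0.$$

**Theorem 2.** *$h(K,q)$ is finite if and only if $J\neq\emptyset$ and every selection has an $i$-multiplier for every $i\in I$. In this case $h(K,q)$ is the least $\kappa$ such that these multipliers can be chosen with $\|y^*\|\le\kappa$ whenever $\max_j\|x_j^*\|\le1$.*

*Proof.* Since $K_i$ is a cone, the two inequalities defining an $i$-multiplier are equivalent to

$$\Psi(w,v;\lambda,y^*):=\langle y^*,v+q\rangle-\sum_j\lambda_j(\langle x_j^*,w\rangle-\beta_j)\ge0\qquad\forall(w,v)\in K_i.\tag{10}$$

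Assume (9), and take a selection with $\|x_j^*\|\le1$. Then $\langle x_j^*,w\rangle-\beta_j\le\mathrm d(w,E_j)$. So for each $(w,v)\in K_i$, the maximum of $\Psi$ over $\lambda$ in the unit simplex and $y^*\in\kappa\mathscr B_{Y^*}$ is nonnegative. This set of pairs $(\lambda,y^*)$ is convex and weak\* compact, and $\Psi$ is affine and continuous in each of the two pairs of variables. The minimax theorem gives one pair satisfying (10). Arbitrary selections are handled by scaling.

Conversely, assume that $J\ne\emptyset$ and that multipliers exist with the bound $\kappa$. Given $(w,v)\in K_i$, the Hahn–Banach theorem provides a selection with $\|x_j^*\|\le1$ and $\langle x_j^*,w\rangle-\beta_j=\mathrm d(w,E_j)$. Then (10) implies (9).

It remains to show that if $J\ne\emptyset$ and $h(K,q)=\infty$, then for some $i$ some selection has no $i$-multiplier at all. There are $i\in I$ and $(w_n,v_n)\in K_i$ with $\mathrm d(w_n,E_j)>n\varepsilon_n$ for all $j\in J$, where $\varepsilon_n:=\|v_n+q\|$. We have $\varepsilon_n>0$, since otherwise $w_n\in E_i$.

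Fix $j\in J$ and write $E_j=\{w\in a+W\mid\langle\psi_l,w\rangle\le b_l\ \forall l\}$, with a closed subspace $W$ and finitely many $\psi_l\in X^*$. Apply Theorem 1 to the quotient map $X\to X/W$. It shows that either $(\langle\psi_l,w_n\rangle-b_l)/\varepsilon_n$ is unbounded above for some $l$, or $(w_n-a)/\varepsilon_n$ is unbounded in $X/W$. In the second case, the uniform boundedness principle yields $x^*\in W^\perp$ for which $\langle x^*,w_n-a\rangle/\varepsilon_n$ is unbounded above.

In both cases we obtain an inequality $\langle x_j^*,w\rangle\le\beta_j$, valid on $E_j$, such that $(\langle x_j^*,w_n\rangle-\beta_j)/\varepsilon_n\to\infty$ along a subsequence. Treat the indices $j\in J$ one after another, passing to a further subsequence each time. For the resulting selection and any $(\lambda,y^*)$, inequality (10) fails at $(w_n,v_n)$ for large $n$. □

If $K$ is the graph of an operator $A$ and $q=0$, the criterion reads $(\ker A)^\perp\subset A^*Y^*$, as in the closed range theorem. For $q=0$ in general, it tells exactly when the conclusion of Robinson's theorem [14] holds at the origin for the multifunction with graph $K$. Dual characterizations for convex multifunctions are due to Zheng and Ng [15], and single-valued piecewise linear mappings are treated in [16]. Working with one valid inequality per component is an idea from disjunctive programming [2].

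**Lemma 3.** *Suppose that for every $(w,v)\in K$ and $\varepsilon>0$ there is $(w',v')\in K$ with $\|w'-w\|\le\kappa\|v+q\|+\varepsilon$ and $\|v'+q\|\le\varepsilon$. Then $h(K,q)\le\kappa$.*

*Proof.* Start from $(w,v)$ and apply the assumption repeatedly with $2^{-n}\varepsilon$, $n\ge1$. The iterates form a Cauchy sequence in the closed set $K$. Its limit $(\bar w,-q)$ satisfies $\|\bar w-w\|\le\kappa\|v+q\|+(1+\kappa)\varepsilon$. □

## 4 Second-order characterizations of metric subregularity

Call $u\in\mathscr S_X$ a *linearized direction* if $(u,0)\in\Gamma$. In every other nonzero direction $M$ is subregular, because $\mathrm d(0,M(x))\ge c\|x\|$ on some $V_\delta(u)$ with $c>0$. For a linearized direction put

$$K_u:=T((u,0);\Gamma)=\bigcup_{i:\ (u,0)\in\Gamma_i}\big(\Gamma_i+\mathbb R(u,0)\big).$$

This cone is invariant under translation by multiples of $(u,0)$, so it coincides with $\Gamma$ near $(u,0)$. Consequently, for $t_k>0$,

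$$z_k/t_k\to(u,0)\quad\Longrightarrow\quad\big(z_k\in\Gamma\iff z_k\in K_u\big)\ \text{ for large }k.\tag{11}$$

**Definition 3.**

1. If $u$ is a linearized direction and $F''(0;u)$ exists, then $h(u):=h(K_u,\frac12F''(0;u))$.
2. Let $u\in X$. A cell $C$ is *approached in direction $u$* if there are $(x_k,v_k)\in\operatorname{cl}C$ with $x_k\to_u0$ and $v_k+R(x_k)=o(\|x_k\|^2)$.
3. $\rho(C)$ is the least $\rho\ge0$ with $\|y_1^*\|\le\rho\|x^*\|$ for all $(x^*,y^*)\in N_C$, and $\rho(C)=\infty$ if there is none. The maximum of $\rho(C)$ over the cells approached in direction $u$ is denoted by $\rho(u)$, where $\max\emptyset:=0$.

By continuity of $R$, the points in 2 can be taken in $C$. Theorem 2 describes $h(u)$ by multipliers. The next lemma does the same for the approached cells. Put

$$C^-:=\{(x^*,y^*)\mid\langle x^*,x\rangle\le\langle y^*,v\rangle\ \ \forall(x,v)\in C\}.$$

**Lemma 4.** *Let $C$ be a cell.*

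1. *Let $u\in\mathscr S_X$ and let $F''(0;u)$ exist. Then $C$ is approached in direction $u$ if and only if $(u,0)\in\operatorname{cl}C$ and $\langle y^*,F''(0;u)\rangle\le0$ whenever $(0,y^*)\in C^-$.*
2. *Let $F$ be twice Fréchet differentiable at $0$. Then $C$ is not approached in direction $0$ if and only if there are $s,\sigma>0$ such that for each $u\in\mathscr S_X$ some $(x^*,y^*)\in C^-$ satisfies*
$$\|x^*\|\le 1,\quad\|y^*\|\le1,\quad\langle x^*,u\rangle\ge0,\quad s\langle x^*,u\rangle+\langle y^*,Q(u)\rangle\ge\sigma.$$

*Proof.* 1. Let $q=\frac12F''(0;u)$. By the bipolar theorem, the multiplier condition says that $-q\in\operatorname{cl}\pi_Y(C)$. If $(x_k,v_k)$ is as in Definition 3, then $(x_k,v_k)/\|x_k\|\to(u,0)$ and $v_k/\|x_k\|^2\to-q$. Conversely, take $(w_k,v_k)\in C$ with $v_k\to-q$, and choose $t_k\downarrow0$ with $t_kw_k\to0$. The points $(t_ku+t_k^2w_k,t_k^2v_k)\in\operatorname{cl}C$ show that $C$ is approached.

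2. Since $R(x)=Q(x)+o(\|x\|^2)$ and $Q$ is Lipschitz near $0$, the cell is not approached if and only if there are $s,\sigma>0$ with $\mathrm d((x,-Q(x)),C)\ge\sigma\|x\|^2$ for $\|x\|\le1/s$. By homogeneity, this means that for each $u\in\mathscr S_X$ the ray $\{(s'u,-Q(u))\mid s'\ge s\}$ has distance at least $\sigma$ from the convex cone $\operatorname{cl}C$. By the separation theorem, this holds if and only if some functional $(x^*,-y^*)$ of norm at most one is nonpositive on $C$ and at least $\sigma$ on the ray. □

The following variational step is modeled on the proof of [7, Theorem 4]. We keep track of the constants and do not pass to exact multipliers. Under (P$_u$) we use the equivalent norm $|y|:=\|y_1\|+(\nu+1)\|y_2\|$. In the unsplit case $|y|=\|y\|$.

**Lemma 5.** *Let $u\in X$ and assume (P$_u$). Let $\inf_k\kappa_k>0$, and let $\kappa_k\ge1$ if $Y_2\ne\{0\}$. Suppose that $(x_k,y_k)\in\operatorname{gph}M$ satisfy*

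$$x_k\to_u0,\qquad\kappa_k|y_k|<\mathrm d(x_k,M^{-1}(0)),\qquad\kappa_k|y_k|=o(\|x_k\|).$$

*Then, along a subsequence, there are a cell $C$, points $(\tilde x_k,\tilde v_k)\in\operatorname{cl}C$ and a bounded sequence $(x_k^*,y_k^*)\in N_C$ such that, with $\tilde y_k:=\tilde v_k+R(\tilde x_k)$,*

$$\|\tilde x_k-x_k\|\le\kappa_k|y_k|,\qquad0<|\tilde y_k|\le|y_k|,\tag{12}$$

$$\|x_k^*\|\le\kappa_k^{-1}+o(1),\qquad\|y_{k1}^*\|\to1,\qquad\langle y_k^*,\tilde y_k\rangle/|\tilde y_k|\to1.\tag{13}$$

*Proof.* Let $R$ be Lipschitz on $r\mathscr B_X$. Apply Ekeland's principle to $|v+R(x)|$ on the complete set $\Gamma\cap(r\mathscr B_X\times Y)$, with the norm $\kappa_k^{-1}\|x\|+k^{-1}|v|$ and the starting point $(x_k,y_k-R(x_k))$. We obtain $(\tilde x_k,\tilde v_k)$ with $|\tilde y_k|+\kappa_k^{-1}\|\tilde x_k-x_k\|\le|y_k|$ and

$$|\tilde y_k|\le|v+R(x)|+\kappa_k^{-1}\|x-\tilde x_k\|+k^{-1}|v-\tilde v_k|\tag{14}$$

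for all $(x,v)$ in that set. Since $\tilde x_k\notin M^{-1}(0)$, we have $\tilde y_k\ne0$, and (12) follows. In particular $\tilde x_k\to_u0$ and $\tilde y_k=o(\|\tilde x_k\|)$.

We claim that $\tilde y_{k2}=0$ for large $k$. Let $Y_2\neq\{0\}$, take the point $(x',y')$ that (P$_u$) assigns to $(\tilde x_k,\tilde y_k)$, and put $v'=y'-R(x')$. Then $|v'-\tilde v_k|\le c\|\tilde y_{k2}\|$ with $c$ independent of $k$. Inserting $(x',v')$ in (14) and using $\kappa_k\ge1$ gives

$$\|\tilde y_{k1}\|+(\nu+1)\|\tilde y_{k2}\|\le\|\tilde y_{k1}\|+(\nu+c/k)\|\tilde y_{k2}\|.$$

This proves the claim, and hence $\tilde y_{k1}\ne0$.

Let $\ell_k\to0$ be Lipschitz constants of $R$ near $\tilde x_k$ with respect to $|\cdot|$. By (14), the point $(\tilde x_k,\tilde v_k)$ is a local minimizer on $\Gamma$ of the convex function

$$|v+R(\tilde x_k)|+(\kappa_k^{-1}+\ell_k)\|x-\tilde x_k\|+k^{-1}|v-\tilde v_k|.$$

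Proposition 1(3) and Lemma 1(3) yield a cell $C$ with $(\tilde x_k,\tilde v_k)\in\operatorname{cl}C$ and a pair $(x_k^*,y_k^*)\in N_C$. Here $\|x_k^*\|\le\kappa_k^{-1}+\ell_k$, and $y_k^*$ is within $O(1/k)$ of a subgradient of $|\cdot|$ at $\tilde y_k$. Such subgradients are bounded and take the value $|\tilde y_k|$ at $\tilde y_k$. Their first component has norm one because $\tilde y_{k1}\ne0$. This gives (13), and the cell is the same along a subsequence. □

For $c\ge0$ consider the following estimate for points with a very small residual:

$$\limsup_k\frac{\mathrm d(x_k,M^{-1}(0))}{\|y_k\|}\le c\quad\text{whenever }(x_k,y_k)\in\operatorname{gph}M,\ \ x_k\to_u0,\ \ y_k=o(\|x_k\|^2).\tag{15}$$

**Lemma 6.** *Let $u\in X$, and assume (P$_u$) and $\rho(u)<\infty$. Then (15) holds with a finite $c$. In the unsplit case it holds with $c=\rho(u)$.*

*Proof.* Let $\kappa>\rho(u)$, with $\kappa\ge1$ if $Y_2\ne\{0\}$. Suppose that a sequence as in (15) satisfies $\mathrm d(x_k,M^{-1}(0))>\kappa|y_k|$ infinitely often. Apply Lemma 5 with $\kappa_k=\kappa$. By (12) the resulting cell is approached in direction $u$. Then (13) gives $1\le\rho(u)/\kappa$, a contradiction. □

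**Lemma 7.** *In the unsplit case, for every $u\in X$ there is a flat $g$ with $\operatorname{subreg}(M+g;u)\ge\rho(u)$.*

*Proof.* We may assume $\rho:=\rho(u)>0$. Let $C$ be an approached cell with $\rho(C)=\rho$. Choose $(x_k^*,y_k^*)\in N_C$ and $e_k\in\mathscr S_Y$ with

$$\|y_k^*\|=1,\qquad\|x_k^*\|\to1/\rho,\qquad\langle y_k^*,e_k\rangle\to1,$$

where $1/\infty=0$. Next choose inductively $z_k=(x_k,v_k)\in C$ and $r_k,s_k>0$ such that $x_k\to_u0$ and, with $t_k:=\|x_k\|$ and $g_k:=s_ke_k-v_k-R(x_k)$,

- $t_k<t_{k-1}/2$ and $ks_k\le r_k\le t_k$;
- $\Gamma\cap(z_k+r_k\mathscr B_{X\times Y})\subset z_k+T(z_k;\Gamma)$;
- $\|g_k\|\le2^{-k}\min\{t_k^2,s_1,\dots,s_{k-1}\}$.

To do so, first take $z_k$ far enough along a sequence as in Definition 3, then choose $r_k$, and finally take $s_k$ small.

Let $a_k\in\mathscr S_{X^*}$ satisfy $\langle a_k,x_k\rangle=t_k$. Let $b\in C^\infty(\mathbb R,[0,1])$ have support in $[\frac12,2]$ and satisfy $b(1)=1$. Define

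$$g(x):=\sum_kb\big(\langle a_k,x\rangle/t_k\big)\,g_k.$$

This series and the series of its first and second derivatives converge uniformly, and each term vanishes near $0$. Hence $g$ is flat.

Put $\tilde R=R+g$, and let $\ell_k>0$ be Lipschitz constants of $\tilde R$ on $2t_k\mathscr B_X$ with $\ell_k\to0$. At $x_k$, the terms of the series with index less than $k$ vanish. The sum of those with larger index has norm at most $2^{-k}s_k$. Therefore

$$y_k:=v_k+\tilde R(x_k)=s_ke_k+o(s_k),\qquad y_k\in(M+g)(x_k).$$

Suppose that $0\in(M+g)(x)$ and $\|x-x_k\|\le r_k/2$. For large $k$ the point $(x,-\tilde R(x))\in\Gamma$ is within $r_k$ of $z_k$. Since Fréchet normals are nonpositive on the contingent cone,

$$\langle x_k^*,x-x_k\rangle\le\langle y_k^*,-\tilde R(x)-v_k\rangle\le-\langle y_k^*,y_k\rangle+\ell_k\|x-x_k\|.$$

It follows that

$$\frac{\mathrm d(x_k,(M+g)^{-1}(0))}{\|y_k\|}\ge(1-o(1))\min\Big\{\frac k2,\ \frac1{\|x_k^*\|+\ell_k}\Big\}\longrightarrow\rho.\qquad\square$$

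We can now state the main result.

**Theorem 3.** *Let $X,Y$ be Banach spaces, $S$ generalized polyhedral, $F$ strictly differentiable at $0$, and $0\in M(0)$. Let $u$ be a linearized direction for which $F''(0;u)$ exists.*

1. *We have $h(u)\le\operatorname{subreg}(M;u)$.*
2. *If (P$_u$) holds and $\rho(u)<\infty$, then $M$ is metrically subregular in direction $u$ if and only if $h(u)<\infty$.*
3. *In the unsplit case,*
$$\operatorname{subreg}(M;u)\le\max\{h(u),\rho(u)\}=\max_{g\ \mathrm{flat}}\operatorname{subreg}(M+g;u).$$
*In particular, $M+g$ is metrically subregular in direction $u$ for every flat $g$ if and only if $h(u)$ and $\rho(u)$ are finite.*
4. *There is a polynomial mapping $\hat F$ of degree at most two with $\hat F(0)=F(0)$, $\nabla\hat F(0)=\nabla F(0)$, $\hat F''(0;u)=F''(0;u)$ and $\operatorname{subreg}(\hat F+S;u)=h(u)$.*

*Proof.* Write $q=\frac12F''(0;u)$ and $h=h(u)$.

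*Step 1: the lower bound.* Let $\kappa>\operatorname{subreg}(M;u)$ and $(w,v)\in K_u$, and put $x_t=tu+t^2w$. By (11), $(x_t,t^2v)\in\Gamma$ for small $t>0$. So $M(x_t)$ contains $t^2v+R(x_t)=t^2(v+q)+o(t^2)$. Hence there are $x_t'\in M^{-1}(0)$ with

$$\|x_t'-tu-t^2w\|\le\kappa t^2\|v+q\|+o(t^2).\tag{16}$$

By (6), (11) and the translation invariance of $K_u$, we have $t^{-2}(x_t'-tu,-R(x_t'))\in K_u$. The second component of this point tends to $-q$. Lemma 3 gives $h\le\kappa$, which proves 1.

*Step 2: if $h<\infty$ and (15) holds with a finite $c$, then $\operatorname{subreg}(M;u)\le\max\{h,c\}$.* Let $(x_k,y_k)\in\operatorname{gph}M$, $x_k\to_u0$ and $t_k=\|x_k\|$. We first show that

$$y_k=o(t_k)\quad\Longrightarrow\quad\mathrm d(x_k,M^{-1}(0))\le h\|y_k\|+o(t_k^2).\tag{17}$$

By (11), $t_k^{-2}(x_k,y_k-R(x_k))\in K_u$ for large $k$. By (9) there are $x_k'$ with $(x_k',-t_k^2q)\in K_u$ and

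$$\|x_k'-x_k\|\le h\|y_k-R(x_k)+t_k^2q\|+t_k^3\le h\|y_k\|+o(t_k^2).$$

Thus $x_k'/t_k\to u$, and (11) gives $(x_k',-t_k^2q)\in\Gamma$. So $M(x_k')$ contains $R(x_k')-t_k^2q=o(t_k^2)$. Now (15) yields $\mathrm d(x_k',M^{-1}(0))=o(t_k^2)$, and (17) follows.

To bound the upper limit of $\mathrm d(x_k,M^{-1}(0))/\|y_k\|$, we pass to subsequences and distinguish three cases, with $\varepsilon>0$ fixed.

- If $y_k=o(t_k^2)$, the upper limit is at most $c$ by (15).
- If $y_k=o(t_k)$ and $\|y_k\|\ge\varepsilon t_k^2$, it is at most $h$ by (17).
- If $\|y_k\|\ge\varepsilon t_k$, apply (17) to $(t_ku,R(t_ku))\in\operatorname{gph}M$. This gives $\mathrm d(x_k,M^{-1}(0))\le\|x_k-t_ku\|+O(t_k^2)=o(t_k)$, so the limit is $0$.

*Step 3: proof of 2 and 3.* Statement 2 and the inequality in 3 follow from Steps 1 and 2 and Lemma 6. Adding a flat $g$ changes neither $h(u)$ nor $\rho(u)$, so the inequality holds for every $M+g$. If $h(u)\ge\rho(u)$, equality is attained for $g=0$. Otherwise it is attained for the mapping of Lemma 7.

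*Step 4: proof of 4.* Choose $a\in\mathscr S_{X^*}$ with $\langle a,u\rangle=1$. Put $\hat R(x)=\langle a,x\rangle^2q$ and $\hat F(x)=F(0)+\nabla F(0)x+\hat R(x)$. By Steps 1 and 2, we may assume $h<\infty$ and need only verify (15) for $\hat F+S$ with $c=h$. We use a Lyusternik–Graves iteration.

Let $\kappa>h$, let $(x_k,y_k)$ be a sequence as in (15), let $t_k=\|x_k\|$, and let $k$ be large. On the ball $U=x_k+\frac12t_k\mathscr B_X$ we have $\langle a,\cdot\rangle>0$, and $\hat R$ is Lipschitz with constant $3t_k\|q\|$. Start from $(\xi_0,\eta_0)=(x_k,y_k)$, so that $(\xi_0,\eta_0-\hat R(\xi_0))\in K_u$.

Suppose that $\xi_n\in U$ and $(\xi_n,\eta_n-\hat R(\xi_n))\in K_u$. Dividing by $\langle a,\xi_n\rangle^2$ and using (9), we find $\xi_{n+1}$ with

$$(\xi_{n+1},-\hat R(\xi_n))\in K_u,\qquad\|\xi_{n+1}-\xi_n\|\le\kappa\|\eta_n\|.$$

Put $\eta_{n+1}=\hat R(\xi_{n+1})-\hat R(\xi_n)$. Since $\theta_k:=3t_k\kappa\|q\|\to0$ and $y_k=o(t_k)$, induction shows that the iterates stay in $U$ and that $\|\eta_n\|\le\theta_k^n\|y_k\|$. They converge to a point $\xi$ with $(\xi,-\hat R(\xi))\in K_u$ and $\|\xi-x_k\|\le\kappa\|y_k\|/(1-\theta_k)$. By (11), $0\in\hat F(\xi)+S(\xi)$ for large $k$. Letting $\kappa\downarrow h$ completes the proof. □

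Let us compare Theorem 3 with [7]. Assume the hypotheses of [7, Theorem 4(2)], where (2) is required only for $y_1^*\ne0$, and let $C$ be approached in direction $u$. Then $(u,0)\in\operatorname{cl}C$, so the range of $A_{\mathscr P(C)}$ is among those assumed closed. If $(0,y^*)\in N_C$, then $y^*\in\Lambda(u)$, and $\pm(0,y^*)\in C^-$ by Lemma 1. Lemma 4 gives $\langle y^*,F''(0;u)\rangle=0$, hence $y_1^*=0$. Lemma 2(1) with $q=0$ now shows $\rho(C)<\infty$. Also $h(u)<\infty$, because this is necessary for the conclusion of that theorem. Thus, for linearized directions, Theorem 3(2) applies whenever [7, Theorem 4(2)] does.

More generally, consider conditions that involve only $S$, $F(0)$, $\nabla F(0)$ and $F''(0;u)$. By part 3, every sufficient one implies that $h(u)$ and the unsplit constant $\rho(u)$ are finite. By part 4, every necessary one, including that of [7, Proposition 1], follows from $h(u)<\infty$.

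**Example 1 (continued).** Here $K_u=\Gamma=\{(x,v)\mid\nabla F(0)x-v\in D\}$ and $q=(0,-\alpha,-\beta)$. Write $z=(z_0,z_1,z_2)=\nabla F(0)x-v$. The cone $N_C$ consists of the pairs $(\nabla F(0)^*y^*,y^*)$ with $y^*\in\hat N(z;D)$. The scalar components of such $y^*$ are nonnegative and $T^*$ is injective, so $\Lambda(u)=\{0\}$.

The solution set in (9) is $\{\eta\le\alpha\}\cup\{\xi=0,\ \eta\le\beta\}$. If $\beta\le\alpha$, both the distance and the least residual equal $\max\{\eta-\alpha,0\}$, so $h(u)=1$. If $\beta>\alpha$, let $e_n$ be the $n$-th unit vector of $\ell^1$. The point $(e_n,\beta,0)$ has residual at most $1/n$ and distance at least $\min\{1,\beta-\alpha\}$, so $h(u)=\infty$.

On cells with $z_1\le0$ the normals lie in $\{0\}\times\mathbb R_+\times\{0\}$, and $\rho(C)\le1$. Cells with $z_1>0$ have $\rho(C)=\infty$, because $T^*$ is not bounded below. On each of them $z_1-z_2$ ranges over $(0,\infty)$, so $-q\in\operatorname{cl}\pi_Y(C)$ if and only if $\beta\ge\alpha$.

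Theorem 3 now gives the three cases announced in the introduction. For $\beta<\alpha$ the modulus equals $1$ under every flat perturbation. The results of [7] and [12] do not apply, since the range of $T$ is not closed and $\ell^1$ is not Asplund.

**Example 2.** The improvement is also strict in finite dimensions. Use maximum norms, and let $u=(0,1)$, $S\equiv-D$,

$$F(\eta,\tau)=(\eta,\ \eta-\tau^2,\ \eta+\tau^2),\qquad D=\{z\in\mathbb R^3\mid z_1=0\}\cup\{z\mid z_2=z_3=0\}.$$

The multiplier $y^*=(0,-1,1)\in\Lambda(u)$ violates (2). With the points $(0,1/k)$ and $(1/k^2,0,0)\in D$, it also violates directional quasi-normality [1, 3]. By Lemma 4, the same multiplier shows that the cell with $z_1\ne0$ is not approached. The other cells have $\rho(C)\le1$. Both the distance and the least residual in (9) equal $|\eta|$, so $h(u)=1$. Hence $\operatorname{subreg}(M+g;u)=1$ for all flat $g$.

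Since $\mathscr S_X$ need not be compact, the non-directional property requires a separate argument. Consider the following conditions.

**(B1)** $h(\Gamma,0)<\infty$.

**(B2)** There is $\beta>0$ such that for every linearized direction $u$ there is $w\in\beta\mathscr B_X$ with $(w,-Q(u))\in K_u$.

Condition (B1) is characterized by Theorem 2. The condition $\rho(0)<\infty$ below means that every cell with $\rho(C)=\infty$ passes the multiplier test of Lemma 4(2).

**Theorem 4.** *Let $X,Y$ be Banach spaces, $S$ generalized polyhedral, $F$ twice Fréchet differentiable at $0$, and $0\in M(0)$.*

1. *If $M$ is metrically subregular at $(0,0)$, then (B1) and (B2) hold.*
2. *If (P$_0$) holds and $\rho(0)<\infty$, the converse is also true.*
3. *In the unsplit case, $M+g$ is metrically subregular at $(0,0)$ for every flat $g$ if and only if (B1) and (B2) hold and $\rho(0)<\infty$.*

*Proof.* 1. Let $\kappa>\operatorname{subreg}(M;0)$ and $(w,v)\in\Gamma$. Since $tv+R(tw)\in M(tw)$, there are $x_t\in M^{-1}(0)$ with $\|x_t-tw\|\le\kappa t\|v\|+o(t)$. The points $t^{-1}(x_t,-R(x_t))$ lie in $\Gamma$, and their second components tend to $0$. Lemma 3 gives (B1). By Theorem 3(1), $h(u)\le\kappa$ for every linearized direction $u$. Applying (9) at $(0,0)\in K_u$ gives (B2), because $Q$ is bounded on $\mathscr S_X$.

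2. Assume (B1) and (B2). Suppose that $(x_k,y_k)\in\operatorname{gph}M$, $t_k:=\|x_k\|\to0$ and $\mathrm d(x_k,M^{-1}(0))/\|y_k\|\to\infty$. Then $y_k=o(t_k)$, and Lemma 6 implies $t_k^2=O(\|y_k\|)$. Apply (B1) to $(x_k,y_k-R(x_k))\in\Gamma$. We obtain $(\hat x_k,0)\in\Gamma$ with $\|\hat x_k-x_k\|=O(\|y_k\|)$. Put $\tau_k=\|\hat x_k\|$ and $u_k=\hat x_k/\tau_k$, noting that $\tau_k/t_k\to1$.

Take $w_k\in\beta\mathscr B_X$ from (B2). After passing to a subsequence, all points $(u_k,0)$ lie in one cell, and $(w_k,-Q(u_k))\in T((u_k,0);\Gamma_i)$ for one component $\Gamma_i$ containing this cell. The inequalities of $\Gamma_i$ that are active on the cell hold at $(w_k,-Q(u_k))$. The remaining functionals $z_{ij}^*$ are bounded on these points and negative at $(u_1,0)$. Hence there is $s>0$, independent of $k$, with $(w_k+su_1,-Q(u_k))\in\Gamma_i$.

Put $x_k'=\hat x_k+\tau_k^2(w_k+su_1)$. Since $\Gamma_i$ is a convex cone, $(x_k',-Q(\hat x_k))\in\Gamma_i$. So $M(x_k')$ contains $R(x_k')-Q(\hat x_k)=o(t_k^2)$, and Lemma 6 gives $\mathrm d(x_k',M^{-1}(0))=o(t_k^2)$. Altogether $\mathrm d(x_k,M^{-1}(0))=O(\|y_k\|)$, a contradiction.

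3. The three conditions are unchanged by flat perturbations, so they are sufficient by part 2. They are necessary by part 1 and Lemma 7. □

Example 1 shows that some closed range assumption is needed if one keeps the multiplier condition (2). The next theorem shows that the operators $B_{\mathscr P}$, and the operators $A_{\mathscr P}$ with more than one index, can be left out. Put

$$\tilde\Lambda(u):=\{y^*\in\Lambda(u)\mid y_1^*\ne0\},\qquad\mathscr D:=\{u\in\mathscr S_X\mid\tilde\Lambda(u)\ne\emptyset\}.$$

**Theorem 5.** *Let $u\in\mathscr S_X\cup\{0\}$. Assume (P$_u$), and assume that $\pi_Y(L_i)$ is closed for each $i$ with $(u,0)\in\Gamma_i$. Then $M$ is metrically subregular in direction $u$ in each of the following cases.*

1. *$u\ne0$, $F''(0;u)$ exists, and $\langle y^*,F''(0;u)\rangle<0$ for all $y^*\in\tilde\Lambda(u)$.*
2. *$u=0$, the limit (4) exists uniformly on $\mathscr D$, and there is $\sigma>0$ with $\langle y^*,F''(0;d)\rangle\le-\sigma\|y_1^*\|$ for all $d\in\mathscr D$ and $y^*\in\tilde\Lambda(d)$.*

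*Proof.* Otherwise there are $(x_k,y_k)\in\operatorname{gph}M$ with $x_k\to_u0$ and $\mathrm d(x_k,M^{-1}(0))>k^2|y_k|$. Then $k|y_k|<\|x_k\|/k$, so Lemma 5 applies with $\kappa_k=k$. Put $\tau_k=\|\tilde x_k\|$. We have $\tilde v_k=o(\tau_k)$ and $(u,0)\in\operatorname{cl}C$.

Replacing $C$ by the cell $C'$ of Lemma 2(2) preserves all these properties. Then Lemma 2(1) with $q=0$ yields $(0,\hat y_k^*)\in N_C$ with $\hat y_k^*-y_k^*\to0$. For large $k$ we have $\langle\hat y_k^*,\tilde y_k\rangle>0$ by (13), while $\langle\hat y_k^*,\tilde v_k\rangle=0$ by Lemma 1(2). Hence

$$\langle\hat y_k^*,R(\tilde x_k)\rangle>0,\qquad\|\hat y_{k1}^*\|\to1.\tag{18}$$

In case 1, (18) gives $\liminf_k\langle\hat y_k^*,F''(0;u)\rangle\ge0$. Apply Lemma 2(1) to $(0,\hat y_k^*)$ with $q=F''(0;u)$. For large $k$ we obtain $y^*\in\tilde\Lambda(u)$ with $\langle y^*,F''(0;u)\rangle\ge0$, a contradiction.

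In case 2, apply Theorem 1 to the operator $\pi_Y$ on $L_C$ and the inequalities describing $\operatorname{cl}C$. Since $\tilde v_k=o(\tau_k)$, we find, after normalization, $d_k\in\mathscr S_X$ with $(d_k,0)\in\operatorname{cl}C$ and $d_k-\tilde x_k/\tau_k\to0$. For large $k$ it follows that $\hat y_k^*\in\tilde\Lambda(d_k)$ and $d_k\in\mathscr D$. Uniformity of (4) and (18) give the contradiction

$$0<2\tau_k^{-2}\langle\hat y_k^*,R(\tilde x_k)\rangle=\langle\hat y_k^*,F''(0;d_k)\rangle+o(1)\le-\sigma+o(1).\qquad\square$$

If no component containing $(u,0)$ is covered by the others near that point, the ranges in Theorem 5 are among those assumed closed in [7, Theorems 4(2) and 6].

**Example 3.** Let $E_1,E_2$ be closed subspaces of a Hilbert space $E$ with $E_1\cap E_2=\{0\}$ and $E_1+E_2$ not closed. For $x=(\xi,\eta)$ in the Hilbert space $E\times\mathbb R$, put

$$F(x)=(\xi,\ \eta-\|x\|^2,\ -\eta-\|x\|^2),\qquad S\equiv(E_1\cup E_2)\times\mathbb R^2_+.$$

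The angle between $E_1$ and $E_2$ is zero, so the assumption of [7, Theorem 6] on $B_{\{1,2\}}$ fails. However, $\pi_Y(L_i)=Y$ for $i=1,2$. All multipliers have the form $y^*=(0,\lambda,\lambda)$ with $\lambda\ge0$, and $\langle y^*,F''(0;d)\rangle=-4\lambda$ for $d\in\mathscr S_X$. Thus Theorem 5 applies.

## 5 Necessary optimality conditions

In [7, Theorem 7], the second-order multiplier rule is proved under closedness assumptions (A1)–(A3), even when $M$ is subregular in the given direction. In the subregular case none of them is needed for the rule stated with the coderivative of $S$. We do not split this coderivative into those of subsystems, which is the purpose of (A1).

In finite dimensions, second-order rules with directional multipliers under directional subregularity are known, see [10]. The transfer of subregularity to tangential approximations, which underlies Theorem 3(1), is also known in that setting [10, 13].

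**Theorem 6.** *Let $0$ be a local minimizer of (1), with $f$ Fréchet differentiable and $F$ strictly differentiable at $0$. Let $u$ be a linearized direction with $\nabla f(0)u\le0$ for which $f''(0;u)$ and $F''(0;u)$ exist. If $M$ is metrically subregular in direction $u$, then there is $y^*\in Y^*$ with $\|y^*\|\le h(u)\|\nabla f(0)\|$ such that*

$$0\in\nabla f(0)+\nabla F(0)^*y^*+D^*S\big((0,-F(0));(u,-\nabla F(0)u)\big)(y^*),$$

$$f''(0;u)+\langle y^*,F''(0;u)\rangle\ge0.$$

*Proof.* Put $q=\frac12F''(0;u)$ and $c=h(u)\|\nabla f(0)\|$. The constant $c$ is finite by Theorem 3(1). If $(w,-q)\in K_u$, then (16) provides feasible points $tu+t^2w+o(t^2)$. Optimality and $\nabla f(0)u\le0$ imply $\nabla f(0)w\ge-\frac12f''(0;u)$. By (9),

$$\varphi(w,v):=\nabla f(0)w+c\|v+q\|\ge-\tfrac12f''(0;u)\qquad\forall(w,v)\in K_u.$$

Choose $z_k^0\in K_u$ with $\varphi(z_k^0)<\inf_{K_u}\varphi+1/k$, and put $\varepsilon_k=1/(k+k\|z_k^0\|)$. Ekeland's principle gives a point $z_k=(w_k,v_k)$ which minimizes $\varphi+\varepsilon_k\|\cdot-z_k\|$ on $K_u$ and satisfies $\varepsilon_k\|z_k-z_k^0\|\le1/k$. Thus $\varepsilon_k\|z_k\|\le2/k$. By Proposition 1(3) there are $y_k^*\in c\,\partial\|\cdot\|(v_k+q)$ and functionals $e_k^*$ with $\|e_k^*\|\le\varepsilon_k$ such that

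$$n_k:=e_k^*-(\nabla f(0),y_k^*)\in N(z_k;K_u).$$

For small $s>0$ we have $N(z_k;K_u)=N((u,0)+sz_k;\Gamma)$. Moreover, for small $s$, every cell whose closure contains $(u,0)+sz_k$ also has $(u,0)$ in its closure. By Lemma 1, $n_k$ is a Fréchet normal to $\Gamma$ on such a cell $C$, and it annihilates both points. Hence $\langle n_k,z_k\rangle=0$, and

$$-\tfrac12f''(0;u)\le\varphi(z_k)=\nabla f(0)w_k+\langle y_k^*,v_k+q\rangle=\langle e_k^*,z_k\rangle+\langle y_k^*,q\rangle\le\tfrac2k+\langle y_k^*,q\rangle.$$

Pass to a subsequence on which $C$ is constant, and let $y^*$ be a weak\* cluster point of $(y_k^*)$. Then $\|y^*\|\le c$, and the second-order inequality holds. Since $N_C$ is weak\* closed, $(-\nabla f(0),y^*)\in N_C$. By (8) this gives the asserted inclusion. □

## References

[1] K. Bai, J. J. Ye, J. Zhang, *Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity*, SIAM J. Optim., 29 (2019), pp. 2625–2649.

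[2] E. Balas, *Disjunctive programming*, Ann. Discrete Math., 5 (1979), pp. 3–51.

[3] M. Benko, M. Červinka, T. Hoheisel, *Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs*, Set-Valued Var. Anal., 30 (2022), pp. 143–177.

[4] J. Camacho, *Calmness modulus of parameterized convex constraint systems: exact closed-form formulas via second-order admissibility*, arXiv:2611.06224, 2026.

[5] A. L. Dontchev, H. Gfrerer, A. Y. Kruger, J. V. Outrata, *The radius of metric subregularity*, Set-Valued Var. Anal., 28 (2020), pp. 451–473.

[6] H. Gfrerer, *First order and second order characterizations of metric subregularity and calmness of constraint set mappings*, SIAM J. Optim., 21 (2011), pp. 1439–1474.

[7] H. Gfrerer, *On directional metric subregularity and second-order optimality conditions for a class of nonsmooth mathematical programs*, NuMa-Report 2012-07, Johannes Kepler University Linz; SIAM J. Optim., 23 (2013), pp. 632–665. Statement numbers refer to the report.

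[8] H. Gfrerer, A. Y. Kruger, *Radius theorems for subregularity in infinite dimensions*, arXiv:2206.10347.

[9] H. Gfrerer, B. S. Mordukhovich, *Robinson stability of parametric constraint systems via variational analysis*, SIAM J. Optim., 27 (2017), pp. 438–465.

[10] H. Gfrerer, J. J. Ye, J. Zhou, *Second-order optimality conditions for nonconvex set-constrained optimization problems*, Math. Oper. Res., 47 (2022), pp. 2344–2365.

[11] A. D. Ioffe, *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc., 251 (1979), pp. 61–69.

[12] W. Mao, J. J. Ye, *Directional optimality conditions for optimization problems in Asplund spaces*, arXiv:2608.26328, 2026.

[13] A. Mohammadi, B. S. Mordukhovich, M. E. Sarabi, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc., 374 (2021), pp. 1711–1763.

[14] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Program. Studies, 14 (1981), pp. 206–214.

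[15] X. Y. Zheng, K. F. Ng, *Metric subregularity and constraint qualifications for convex generalized equations in Banach spaces*, SIAM J. Optim., 18 (2007), pp. 437–460.

[16] X. Y. Zheng, Y. Sun, W. Tang, *Metric subregularity for a piecewise linear mapping between two Banach spaces*, J. Convex Anal., 32 (2025), pp. 937–950.
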